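# Balanced Conditions of Bounded Order Give Gibbs Limits Outside a Small Set of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moussouris proved that a random system with finitely many states is a limit of Gibbs systems exactly when it satisfies all of his balanced conditions. On a fixed nonchordal graph, the order of the conditions needed is unbounded as the state spaces grow. We show that a bounded order suffices if a small set of states may be given up. For a fixed finite set of sites and each $\delta>0$ there is an integer $k$, independent of the state spaces, such that a system satisfying the conditions up to order $k$ becomes a Gibbs limit once a set of states of product measure less than $\delta$ is forbidden. The other probabilities are unchanged, and the barriers and wells have integer heights at most $k$. The state spaces may be arbitrary probability spaces. The number $k$ is computable, but we obtain no explicit upper bound. We deduce the characterization of Gibbs limits for all densities with respect to a product measure, and a local version for countable, locally finite graphs whose sites share one state space.

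## 1. PRELIMINARIES

Let $G$ be a finite graph, whose vertices $z\in Z$ are called *sites*. Following Moussouris [1], a *clan* is a set of pairwise adjacent sites, possibly empty. Each site carries a probability space $(\Omega_z,\mu_z)$ of elementary states. The space of *states* is $\Omega=\prod\Omega_z$, with *reference measure* $\mu=\prod\mu_z$. A *system* is a measurable function $P:\Omega\to[0,\infty)$, thought of as a density that need not be normalized. A state is *allowed* if $P(\omega)>0$ and *forbidden* otherwise.

A *Gibbs potential* is a sum over clans
$$\Phi(\omega)=\sum_K\varphi_K(\omega_K)$$
with real measurable terms, and $e^{-\Phi}$ is a *Gibbs system*. If every term takes integer values in $[-k,k]$, we speak of an *integer potential of height at most $k$*.

We use only two facts about clans: single sites are clans, and subsets of clans are clans. Theorems 1 and 2 are proved for any family with these properties. They therefore cover pair potentials and other hierarchical models, and we need this freedom in Section 3.

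Two lists $\omega^1,\dots,\omega^n$ and $\tilde\omega^1,\dots,\tilde\omega^n$ of points in a product indexed by $Z$ are *balanced* if their restrictions to each clan agree as multisets. They give the *balanced condition of order $n$*
$$\prod_rP(\omega^r)=\prod_rP(\tilde\omega^r).\tag{B}$$
Since a density matters only almost everywhere, we impose (B) on random samples. Draw independent elementary states $x_{z,j}$ with law $\mu_z$, for $z\in Z$ and $j\in\mathbb Z$. Each point $i$ of the *grid* $\Gamma=\mathbb Z^Z$ names a state $x(i)=(x_{z,i_z})_z$. We call $P$ *$k$-balanced* if (B) holds almost surely for the states named by any two balanced lists of at most $k$ grid points. We call it *balanced* if this holds for all $k$. When $\Omega$ is countable and every state has positive measure, these are just the conditions (B) at all states.

The main theorem of [1] (Theorem 4, with its converse and corollary) says that, for finite $\Omega$, a system is a limit of Gibbs systems iff it is balanced. In that case
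$$P=\lim_{\rho\to\infty}e^{-\Phi-\rho N}$$
for some integer potential $N\ge0$. The positive terms of $N$ are *barriers* and the negative ones are *wells*. The theorem needs finitely many states, uses conditions of every order, and gives no bound on the height of $N$. Theorem 1 below removes all three limitations, at the cost of a set of states of measure less than $\delta$. For finite $\Omega$ and small $\delta$ that set is empty, and the theorem of [1] is recovered.

Let us place this among later results. Geiger, Meek, and Sturmfels [2] identified the conditions (B) with the binomials of a toric ideal, and showed that order two suffices exactly for chordal graphs. Rauh, Kahle, and Ay [3] characterized the closure of any finite exponential family by the conditions belonging to circuits. Both papers assume finitely many states. Csiszár and Matúš [4] allow general spaces, but only finitely many parameters. Hoşten and Sullivant [5] and Hillar and Sullivant [6] bounded the order when the state spaces grow only at pairwise nonadjacent sites. The work of De Loera and Onn [7] shows that no exact bound is possible when all of them grow, and this is the case treated here.

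Our method owes much to the testing of hereditary hypergraph properties by Rödl and Schacht [8] and Austin and Tao [9]. From [9] we take the passage to exchangeable arrays and the use of a finite reference sample. Density points are used as in the proof of the removal lemma by Elek and Szegedy [10]. The testing theorems repair an array with finitely many colors by changing some of its entries. Here the entries are arbitrary real numbers, those retained must satisfy exact equations, and no forbidden state may become allowed. The additional step is an inversion formula valid in the presence of constraints (Lemma 1). It extends the formula of Grimmett [11]. Freezing coordinates at reference values to obtain measurable summands is also familiar from the study of sum spaces [12, 13].

## 2. SYSTEMS BALANCED TO A FIXED ORDER

**Theorem 1.** For every finite $Z$, every family of clans on $Z$, and every $\delta>0$, there is an integer $k$ with the following property. Whatever the probability spaces $(\Omega_z,\mu_z)$, each $k$-balanced system $P$ admits a Gibbs potential $\Phi$ and an integer potential $N\ge0$ of height at most $k$ such that the set $E=\{N=0\}$ satisfies
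$$P=e^{-\Phi}\ \text{ a.e. on }E,\qquad \mu(\{P>0\}\setminus E)<\delta.$$
In particular,
$$P\,1_E=\lim_{\rho\to\infty}e^{-\Phi-\rho N}\quad\text{a.e.}$$
For rational $\delta$, a suitable $k$ can be computed from $\delta$ and the clans.

Any larger $k$ also works, so $k$ may be taken to depend only on $|Z|$ and $\delta$.

The idea is to replace the single null state of the usual inversion formula by a sample of reference states. The index $0$ will stand for the state under study, and the positive indices for the reference sample. A finite rule, applied to the pattern of allowed grid points, will then determine $N$ and a formula for $\Phi$. We first describe such rules.

A *chain* is a finite rational combination $u=\sum u(i)\langle i\rangle$ of grid points. Let $V$ be the rational vector space with basis symbols $[K,p]$, where $K$ is a clan and $p\in\mathbb Z^K$. Define a linear map from chains to $V$ by
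$$\zeta\langle i\rangle=\sum_K[K,i_K].$$
A *relation* is an integer chain $u$ with $\zeta u=0$. Its positive and negative parts $u^+,u^-$ form balanced lists, whose common length is the *order* of $u$.

A subset $s$ of a product set $\Delta\subseteq\Gamma$ is *$k$-closed in $\Delta$* if every relation on $\Delta$ of order at most $k$ that has $u^+$ supported in $s$ also has $u^-$ supported in $s$. It is *closed* if this holds for all $k$. A random set $s\subseteq\Gamma$ is *exchangeable* if $\theta^{-1}s$ has the same law as $s$ for every family $\theta=(\theta_z)$ of injections $\mathbb Z\to\mathbb Z$.

For $A\subseteq Z$ put
$$\Gamma_A=\{i:\ i_z\ge0\text{ for }z\in A,\ \ i_z\ge1\text{ for }z\notin A\},\qquad s_A=s\cap\Gamma_A.$$
Write $0$ for the origin of the grid. A family of chains $(c_K)$, one for each clan, is *admissible* if
$$\zeta\Big(\sum_Kc_K\Big)=\zeta\langle0\rangle.$$

A *scheme* assigns to each clan $K$ and each set $y\subseteq\Gamma_K$ an integer $n_K(y)$ and a chain $c_K(y)$ supported in $y$. Both must depend only on the intersection of $y$ with a fixed finite set. We require, for **every** $s\subseteq\Gamma$:

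- (S1) $n(s):=\sum_Kn_K(s_K)\ge0$.
- (S2) If $n(s)=0$, then $(c_K(s_K))_K$ is admissible.

The *loss* of a scheme on a random set $s$ is $\Pr(0\in s,\ n(s)>0)$. Three lemmas will give schemes of small loss. The first supplies the chains.

**Lemma 1.** Let $s$ be exchangeable. For each clan $K$ there is a Borel map $\gamma_K$, sending each $y\subseteq\Gamma_K$ to a chain supported in $y$, such that almost surely
$$0\in s\ \Longrightarrow\ (\gamma_K(s_K))_K\text{ is admissible}.$$
If $s$ is almost surely closed, the converse implication also holds almost surely.

*Proof.* Only nonnegative indices occur in this proof. The *level* of a symbol $[K,p]$ is $\{z\in K:p_z=0\}$. Let $V_A$ be spanned by the symbols whose level is contained in $A$. Let $R_A\subseteq V_A$ be spanned by the vectors $\zeta\langle i\rangle$ with $i\in s_A$. Write $V_{<A}$ and $R_{<A}$ for the sums of these spaces over the proper subsets of $A$. We claim that almost surely
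$$R_A\cap V_{<A}=R_{<A}.\tag{1}$$
Only the inclusion from left to right, with $A\ne\emptyset$, needs proof.

For a finite $T\subseteq\Gamma_Z$ and a site $z$, let $T^j$ be obtained by replacing the index $0$ at $z$ with $j$. Let $j$ range over $0$ and the integers exceeding all indices in $T$. The events "$T^j\subseteq s$, and this holds for no other $j$ in the range" are disjoint. By exchangeability they are equally likely, so they are null. Thus almost surely every finite $T\subseteq s_Z$ has $T^j\subseteq s$ for some $j\ge1$.

Now let $u$ be a chain supported in $s_A$ with $\zeta u\in V_{<A}$. Start with $T=\operatorname{supp}u$ and apply the last observation at the sites of $A$ in turn, each time replacing $T$ by $T\cup T^j$. This gives indices $j_z\ge1$ with the following property. If $\tau_z$ replaces $0$ by $j_z$ at $z$, and $\tau_B=\prod_{z\in B}\tau_z$, then $\tau_Bu$ is supported in $s_{A\setminus B}$ for every $B\subseteq A$.

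The maps $\tau_z$ also act on symbols, and they commute with $\zeta$. Each symbol in $V_{<A}$ is fixed by some $\tau_z$ with $z\in A$. Hence $\prod_{z\in A}(1-\tau_z)$ annihilates $\zeta u$, and
$$\zeta u=\sum_{\emptyset\ne B\subseteq A}(-1)^{|B|+1}\zeta(\tau_Bu)\in R_{<A}.$$
This proves (1).

Next we build a linear map $\sigma$ from $V_Z$ to chains, one level at a time. On $V_A$ it will depend only on $s_A$, take values supported in $s_A$, and almost surely satisfy
$$\zeta\sigma v=v\qquad(v\in R_A).\tag{2}$$
Suppose this has been done for the proper subsets of $A$. Then $\sigma$ is defined on $V_{<A}$, and (2) holds on $R_{<A}$.

Run through $s_A$ in the order of a fixed enumeration of the grid. Keep $i$ if $\zeta\langle i\rangle$ lies outside the span of $V_{<A}$ and the vectors already kept, and then set $\sigma\zeta\langle i\rangle=\langle i\rangle$. Complete the kept vectors to a basis of $V_A$ modulo $V_{<A}$ by running through the symbols in the same way. Set $\sigma=0$ on the symbols added.

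Every $v\in R_A$ is a combination of the kept vectors $\zeta\langle i\rangle$ plus a vector in $R_A\cap V_{<A}$. So (1) gives (2). Each choice involves only countably many tests on finite subsets of $s_A$, so the construction is Borel.

Put $\gamma_K(s_K)=\sigma[K,0]$. If $0\in s$, then $\zeta\langle0\rangle=\sum_K[K,0]$ lies in $R_Z$, and (2) says that the family is admissible.

Conversely, suppose the family is admissible and $0\notin s$. A positive multiple of $\sum_K\gamma_K(s_K)-\langle0\rangle$ is then a relation whose positive part lies in $s$ and whose negative part contains $0$. So $s$ is not closed. ∎

The second lemma expresses $s$ through independent labels. For $p\in\mathbb Z^A$ with all entries $\le0$, let $s_{A,p}\subseteq\Gamma_A$ be defined like $s_A$, after interchanging the indices $0$ and $p_z$ at each $z\in A$. Let the variables $U_{A,p}$ be uniform on $[0,1]$, independent of each other and of $s$. We need the following form of the Aldous–Hoover representation (see [14], Chapter 7), in which each label is a function of the corresponding part of $s$. A proof is given in the appendix.

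**Lemma 2.** Let $s$ be exchangeable. There are Borel maps $g_A,h_A$, for $A\subseteq Z$, such that the variables
$$\xi_{A,p}=g_A(s_{A,p},U_{A,p})$$
are independent and uniform on $[0,1]$, and almost surely $s_{A,p}=h_A\big((\xi_{B,p_B})_{B\subseteq A}\big)$.

The third lemma supplies the barriers and wells. Let $\mathcal L$ be the set of families $\ell=(\ell_A)_{A\subseteq Z}$ with entries in $\{1,\dots,L\}$. For any family indexed by the subsets of $Z$, write $\ell|K=(\ell_A)_{A\subseteq K}$. A *labeling* of a finite product $\Delta=\prod\Delta_z$ consists of maps $\lambda_A:\prod_{z\in A}\Delta_z\to\{1,\dots,L\}$. It sends $i\in\Delta$ to $\lambda(i)=(\lambda_A(i_A))_A\in\mathcal L$.

**Lemma 3.** Let $T\subseteq\mathcal L$, and suppose that $\lambda^{-1}(T)$ is closed in $\Delta$ for every labeling of every finite product $\Delta$. Then there are integer functions $\nu_K(\ell|K)$ whose sum over the clans is zero on $T$ and positive off $T$.

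*Proof.* Since $\ell_\emptyset$ is an argument of every $\nu_K$, we may treat each of its values separately. Fix one and let $\lambda_\emptyset$ take that value. Identify the labels with the residues modulo $L$. Let an element of $\Delta_z$ be a family of residues $(i_{z,A})_{A\ni z}$, and put
$$\lambda_A(i_A)=\sum_{z\in A}i_{z,A}\qquad(A\ne\emptyset).$$

We use Lemma 2 of [1], a form of Farkas' theorem. For finite integer matrices $M,M'$, it gives an integer vector $w$ with $Mw=0$ and all components of $M'w$ positive, unless $mM+m'M'=0$ for integer vectors $m,m'$ with $m'$ nonnegative and nonzero. Let the rows of $M$ be the vectors $\zeta\langle i\rangle$ with $i\in\lambda^{-1}(T)$, and let the rows of $M'$ be those for the other $i\in\Delta$. Closedness excludes the alternative. So some integer potential $\sum_Kw_K(i_K)$ vanishes on $\lambda^{-1}(T)$ and is positive elsewhere on $\Delta$.

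Average this potential over a uniformly chosen $i\in\lambda^{-1}(\ell)$. The blocks $(i_{z,A})_{z\in A}$ are independent, and each is uniform subject to having sum $\ell_A$. If $A\not\subseteq K$, the entries of this block at sites of $K$ are independent and uniform, whatever $\ell_A$ may be. Hence the average of $w_K(i_K)$ depends only on $\ell|K$. Clearing denominators gives the $\nu_K$. ∎

**Proposition.** An exchangeable, almost surely closed random set $s$ has schemes of arbitrarily small loss.

*Proof.* Fix $\varepsilon>0$. For $\xi=(\xi_A)_{A\subseteq Z}$ in the unit cube, put $C_K(\xi|K)=\gamma_K(h_K(\xi|K))$. These are Borel functions with countably many values. Let $W$ be the set of $\xi$ for which $(C_K(\xi|K))_K$ is admissible. By Lemmas 1 and 2 and exchangeability, almost surely every grid point $i$ with nonpositive entries satisfies
$$i\in s\iff\xi(i)\in W,\qquad\text{where }\xi(i)=(\xi_{A,i_A})_A.\tag{3}$$

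(a) *Representatives.* Divide $[0,1]$ into $L$ equal intervals, and let $\ell(\xi)\in\mathcal L$ list the intervals containing the entries of $\xi$. For each $A$ and $l$, choose $r_{A,l}$ uniformly in the $l$th interval, independently of everything else. Put $r(\ell)=(r_{A,\ell_A})_A$ and
$$c_K^*(\ell|K)=C_K\big(r(\ell)|K\big).$$
By the Lebesgue density theorem, almost surely each $r(\ell)$ is interior to the cube and is a density point of whichever of $W$ and its complement contains it.

If $\xi$ is uniform, then so is $r(\ell(\xi))$, and their entries differ by at most $1/L$. By Lusin's theorem, the probability of the event
$$c_K^*(\ell(\xi)|K)=C_K(\xi|K)\quad\text{for all clans }K\tag{4}$$
tends to $1$ as $L\to\infty$. We can therefore fix $L$ and the $r_{A,l}$ so that the density property holds and (4) has probability greater than $1-\varepsilon$ over $\xi$. Let
$$T=\{\ell:r(\ell)\in W\}=\{\ell:(c_K^*(\ell|K))_K\text{ is admissible}\}.$$

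(b) *Barriers and wells.* Take any labeled finite product $\Delta$, and place it among the grid points with nonpositive entries. Condition on the event that
$$|\xi_{A,i_A}-r_{A,\lambda_A(i_A)}|<\eta\qquad\text{for all }A\subseteq Z,\ i\in\Delta.$$
This event has positive probability, because the labels are independent. For small $\eta$, each $\xi(i)$ is then uniform on a small cube centered at $r(\lambda(i))$. By (3) and the density property, the conditional probability that $s\cap\Delta=\lambda^{-1}(T)$ tends to $1$ as $\eta\to0$.

Since $s$ is almost surely closed, $\lambda^{-1}(T)$ is closed in $\Delta$. Lemma 3 now gives functions $\nu_K$ for $T$.

(c) *A finite rule.* Take $\xi=\xi(0)$ in (4), and write $\ell=\ell(\xi(0))$. With probability greater than $1-\varepsilon$,
$$c_K^*(\ell|K)=\gamma_K(s_K)\quad\text{for all clans }K.\tag{5}$$
Fix values of the $U_{A,0}$ for which this bound remains true. Each $\ell_A$ is now a Borel function of $s_A$ with finitely many values. By changing it with sufficiently small probability, we can make it depend on finitely many grid points and still keep the bound. Note that $\ell|K$ is a function of $s_K$.

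If $c_K^*(\ell|K)$ is supported in $s_K$, define
$$c_K(s_K)=c_K^*(\ell|K),\qquad n_K(s_K)=\nu_K(\ell|K).$$
Otherwise define $c_K(s_K)=0$ and $n_K(s_K)=\nu_K(\ell|K)+1$.

Condition (S1) holds because $\sum\nu_K\ge0$ on all of $\mathcal L$. If $n(s)=0$, then $\ell\in T$ and every clan falls in the first case, which gives (S2).

Finally, suppose that $0\in s$ and (5) holds. Then every clan falls in the first case, and almost surely $\ell\in T$ by Lemma 1. So $n(s)=0$, and the loss is less than $\varepsilon$. ∎

*Proof of Theorem 1.* Say that a scheme has *size at most $t$* if it depends only on grid points in $[0,t]^Z$, all $|n_K|\le t$, and some positive integer $q$ makes every $qc_K(y)$ integral with
$$q+\sum_K\max_y\|qc_K(y)\|_1\le t.$$
Every scheme has finite size, and only finitely many have size at most $t$. Let $\Pi_t$ consist of the laws of random $t$-closed subsets of the box $[-t,t]^Z$ that are invariant under separate permutations of the indices at each site.

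We claim that for some $t$, every law in $\Pi_t$ has a scheme of size at most $t$ and loss less than $\delta$. Otherwise choose a counterexample $\pi_t$ for each $t$. A subsequence converges weakly to a law $\pi$ on the compact space of subsets of $\Gamma$. Probabilities of events involving finitely many grid points converge along it, so $\pi$ is exchangeable and almost surely closed. The Proposition gives a scheme of loss less than $\delta$ under $\pi$. The same scheme serves $\pi_t$ for all large $t$ in the subsequence, a contradiction.

Let $k$ be the least such $t$. Each $\Pi_t$ is a rational polytope and each loss is linear in the law. So for rational $\delta$, we can find $k$ by testing successive values of $t$ with linear programming.

Now let $P$ be $k$-balanced. The random set
$$s=\{i\in[-k,k]^Z:P(x(i))>0\}$$
has its law in $\Pi_k$. Take a scheme for it as above. By Fubini's theorem we can fix the reference states $x_{z,j}$, $1\le j\le k$, so that two things hold. The conditional loss is less than $\delta$, and all conditions of order at most $k$ on $[0,k]^Z$ are satisfied for almost every value $\omega$ of $x(0)$.

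The set $s_K$ and the numbers $P(x(i))$, $i\in s_K$, now depend only on $\omega_K$, and do so measurably. Define
$$N(\omega)=\sum_Kn_K(s_K),\qquad \varphi_K(\omega_K)=-\sum_{i\in s_K}c_K(s_K)(i)\,\log P(x(i)).$$
Then $N\ge0$, its height is at most $k$, and $\mu(P>0,\ N>0)<\delta$.

Suppose $N(\omega)=0$, and put $u=q\sum_Kc_K(s_K)$. By (S2), the lists $q\langle0\rangle+u^-$ and $u^+$ are balanced, and their length is at most $k$. So for almost every such $\omega$,
$$P(\omega)^q\prod_iP(x(i))^{u^-(i)}=\prod_iP(x(i))^{u^+(i)}.$$
Both products are positive, because $u$ is supported in $s$. Hence $P(\omega)=\exp(-\sum_K\varphi_K(\omega_K))$. ∎

The discarded set is small for the reference measure. To make it small for $P$ itself, we limit the dependence among the sites. The *multi-information* of a distribution is its relative entropy with respect to the product of its one-site marginals.

**Corollary.** Given a finite $G$, a bound $I<\infty$, and $0<\varepsilon<1$, there is a $k$, independent of the state spaces, with the following property. Suppose a probability distribution has multi-information at most $I$, and its density with respect to the product of its marginals is $k$-balanced. Then conditioning it on a suitable event of probability greater than $1-\varepsilon$ gives a density $\lim_{\rho\to\infty}e^{-\Phi-\rho N}$, where $N\ge0$ is an integer potential of height at most $k$.

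*Proof.* Let $\mu$ be the product of the marginals, and apply Theorem 1 with $\delta=\exp(-(I+\log2)/\varepsilon)$. Suppose the discarded set $F$ has probability $p>0$. Relative entropy does not increase on passing to the partition $\{F,\Omega\setminus F\}$, so
$$I\ge p\log(1/\mu(F))-\log2.$$
Thus $p<\varepsilon$. The normalizing constant is absorbed into $\varphi_\emptyset$. ∎

Two examples show that neither $\delta$ nor $I$ can be dispensed with.

First, **on every nonchordal graph the order in Theorem 1 must be at least $\exp(\delta^{-\alpha})$ for small $\delta$, with some $\alpha>0$.** This follows from the theorem of De Loera and Onn [7]. Given a rational polytope $\{y\ge0:My=b\}$, they construct in polynomial time a set of line sums for $p\times q\times3$ arrays. The nonnegative arrays with these line sums are mapped bijectively onto the polytope by a coordinate projection.

Apply this to the segment defined by $y_{j+1}=2y_j$ for $0\le j<m$ and $y_0+y'=1$. We get a segment of arrays, with $pq$ polynomial in $m$. Let $F$ be the support of its midpoint. If an integer array $u$ has zero line sums and $u^-$ is supported in $F$, then adding a small positive multiple of $u$ to the midpoint stays in the segment. So $u$ is parallel to the segment and supported in $F$. Such arrays $u\ne0$ exist, and each has an entry of absolute value at least $2^m$.

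On an induced cycle of length at least four, represent the cell $(a,b,c)$ by the state $(a,b,c,\dots,c)$. Give all other sites a single state. If one of two balanced lists consists of such states, so does the other, and balance amounts to equality of line sums. Every $P$ with support $F$ therefore satisfies all conditions of order less than $2^m$. We may choose $P$ to violate the condition given by some $u\ne0$. With $\mu$ uniform and $\delta\le1/|\Omega|$ nothing can be discarded, so $k\ge2^m$. Since $|\Omega|$ is polynomial in $m$, the bound follows.

Second, **the Corollary fails without a bound on the multi-information**, already on the four-cycle. Given $k$, take a 10-regular bipartite graph $H$ of girth greater than $k$, with $n$ vertices on each side. Allow the states $(a,b,c,c)$ in which $e=ab$ is an edge of $H$ and $c\in\{0,1\}$. Give such a state weight $w_e^{\,c}$, where the numbers $w_e\in(1,2)$ are multiplicatively independent.

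If one side of a relation $u$ is allowed, so is the other. Moreover $u(e,0)=-u(e,1)$, and the numbers $u(e,1)$ sum to zero at each vertex of $H$. If $u\ne0$, its edges contain a cycle and its order exceeds $k$. So the system is $k$-balanced.

On the other hand, alternating the two values of $c$ around any cycle of $H$ gives a condition that the weights violate. If $P1_E$ is balanced, the edges with both of their states in $E$ must therefore form a forest. More than $8n$ edges then lose a state, while the total weight is less than $30n$. More than a quarter of the probability is discarded, however large $k$ is.

## 3. INFINITE SYSTEMS

Letting $\delta$ tend to zero removes the finiteness of $\Omega$ from the characterization in [1].

**Theorem 2.** Let $Z$ be finite and let the probability spaces $(\Omega_z,\mu_z)$ be arbitrary. A system is balanced iff it is the almost everywhere limit of a sequence of Gibbs systems. An integrable system is balanced iff it is a limit in $L^1(\mu)$ of Gibbs systems whose potentials have bounded terms.

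*Proof.* Gibbs systems satisfy (B). Each sampled state $x(i)$ has law $\mu$, so the conditions pass to almost everywhere limits. By taking subsequences, they also pass to $L^1$ limits.

Conversely, let $P$ be balanced and take $\Phi,N$ from Theorem 1. Wherever $|\varphi_K|>M$, replace $\varphi_K$ by $0$ and add $1$ to the term of $N$ belonging to $K$. This gives potentials $\Phi'$ and $N'\ge0$ with bounded terms. For large $M$, the set $E'=\{N'=0\}$ still has $\mu(\{P>0\}\setminus E')<\delta$.

As $\rho\to\infty$, the systems $e^{-\Phi'-\rho N'}$ converge boundedly to $P1_{E'}$ almost everywhere. As $\delta\to0$, the functions $P1_{E'}$ converge to $P$ in measure, and in $L^1$ if $P$ is integrable. Choosing a diagonal sequence, and then an almost everywhere convergent subsequence, completes the proof. ∎

We can also allow infinitely many sites. Let $G$ be countable and locally finite, with the same probability space $(\Omega_0,\mu_0)$ at every site. A *field* is a probability measure on $\Omega_0^Z$ whose marginal on each finite $\Lambda\subseteq Z$ has a density $P_\Lambda$.

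A field is *Gibbs* if there is a bounded measurable term $\varphi_K$ for each clan such that, for every finite $\Lambda$, the conditional density of $\omega_\Lambda$ given the other sites is proportional to
$$\exp\Big(-\sum_{K\cap\Lambda\ne\emptyset}\varphi_K\Big).$$
The terms need not be uniformly bounded or invariant under symmetries of $G$.

Let $\partial\Lambda$ be the set of sites in $\Lambda$ with a neighbor outside $\Lambda$. Let $\mathcal K_\Lambda$ consist of the clans of $G$ inside $\Lambda$ together with all subsets of $\partial\Lambda$. We call a field *locally balanced* if each $P_\Lambda$ is balanced for the family $\mathcal K_\Lambda$. In other words, (B) is required for balanced lists that agree term by term on the boundary.

**Theorem 3.** On a countable, locally finite graph with a common state space, a field is locally balanced iff some sequence of Gibbs fields converges to it in total variation on every finite set of sites.

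*Proof.* For a Gibbs field, $P_\Lambda$ is the positive density on $\partial\Lambda$ times the conditional density on $\Lambda\setminus\partial\Lambda$. Every clan meeting $\Lambda\setminus\partial\Lambda$ lies in $\Lambda$, and the normalizing factor depends only on $\partial\Lambda$. So $P_\Lambda$ is a Gibbs system for $\mathcal K_\Lambda$, and limits are locally balanced by Theorem 2.

For the converse, it is enough to approximate a locally balanced field on a given finite set $\Lambda_0$. The difficulty is that $\mathcal K_\Lambda$ permits an arbitrary interaction on the boundary. We carry that interaction to infinity along disjoint rays, using the familiar phase transition of chains with rapidly increasing couplings [15].

Apply Menger's theorem between $\Lambda_0$ and the sites at distance $R$ from it. The maximum number of disjoint paths is nonincreasing in $R$, so it is eventually a constant $m$. König's lemma gives $m$ disjoint rays starting in $\Lambda_0$. A minimum separator for large $R$ is a set $B$ of $m$ sites meeting every ray from $\Lambda_0$. Each of the chosen rays contains exactly one site of $B$.

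Let $\Lambda$ consist of $B$ and the components of $G-B$ that meet $\Lambda_0$. These components contain no rays, so $\Lambda$ is finite, and $\partial\Lambda\subseteq B$. Shorten each chosen ray so that it starts in $B$. The rest of it lies in an infinite component of $G-B$, and so avoids $\Lambda$.

By Theorem 2, we can approximate $P_\Lambda$ in $L^1$ by a probability density
$$f(\omega_B)\,e^{-\Psi(\omega_\Lambda)},\tag{6}$$
where $\log f$ is bounded and $\Psi$ has bounded terms on clans of $G$. After a further approximation, we may assume that $f$ depends only on the cells containing the $\omega_z$, $z\in B$, for some finite partition of $\Omega_0$ into cells of positive measure. Write $D(x)$ for the cell containing $x$.

Fix $0<\eta<1$ and define a field $Q$ as follows. On $\Lambda$ it has density proportional to $e^{-\Psi}$. Along each ray it continues as a Markov chain whose $n$th transition density, for $n\ge1$, is
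$$M_n(x,y)=\eta2^{-n}+(1-\eta2^{-n})\,\frac{1_{D(x)}(y)}{\mu_0(D(x))}.$$
All remaining sites are independent with law $\mu_0$.

On a finite set that contains $\Lambda$ and meets each ray in an initial segment, the density of $Q$ is proportional to $e^{-\Psi}$ times the corresponding factors $M_n$. Hence $Q$ is Gibbs, with the terms of $\Psi$ and the terms $-\log M_n$ on the edges of the rays.

By the Borel–Cantelli lemma, each ray almost surely stays in one cell from some point on. Let $b$ be the list of these final cells, with a fixed value assigned when some ray does not settle. Then $b$ does not depend on any finite set of sites. Multiplying $Q$ by $f(b)$ and normalizing therefore preserves all the conditional densities, and gives another Gibbs field.

Outside an event of $Q$-probability at most $m\eta$, the list $b$ is the list of cells of $\omega_B$. So the density of the new field on $\Lambda$ tends to (6) in $L^1$ as $\eta\to0$. ∎

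## 4. QUESTIONS FOR FURTHER WORK

The main open point is the size of $k$. For nonchordal graphs we have the lower bound $\exp(\delta^{-\alpha})$, but the upper bound comes from a search that is shown to end by compactness. Is a tower of exponentials of fixed height enough, even for the four-cycle?

Our $k$ also depends on the number of sites. We do not know whether it can be made to depend only on $\delta$ and the size of the largest clan.

Finally, the fields constructed in Theorem 3 are far from homogeneous. It would be interesting to find conditions under which a stationary, locally balanced field on a lattice is a limit of stationary Gibbs fields with translation-invariant potentials.

## APPENDIX

*Proof of Lemma 2.* The argument is the standard one for exchangeable arrays [14]. Fix $(A,p)$, and write
$$Y=s_{A,p},\qquad Y'=(s_{B,p_B})_{B\subsetneq A}.$$
Thus $Y$ records which grid points belong to $s$ among those whose index at each site $z$ is positive or, for $z\in A$, equal to $p_z$. The variable $Y'$ records the same information for those of these points with $i_A\ne p$. Let $\mathcal G$ be the $\sigma$-field generated by all events $\{i\in s\}$ with $i_A\ne p$. Then $Y'$ is a function of $Y$ and is $\mathcal G$-measurable.

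We first show that the conditional law of $Y$ given $\mathcal G$ equals its conditional law given $Y'$. Let $H$ be an event determined by finitely many entries of $Y$, involving no positive index larger than $m$. Choose injections $\theta_z$ that fix $1,\dots,m$, fix $p_z$ when $z\in A$, and send all other integers to integers larger than $m$.

Replacing $s$ by $\theta^{-1}s$ preserves its law and leaves $H$ unchanged. It turns $\mathcal G$ into a $\sigma$-field $\mathcal G'$ contained in that of $Y'$. Hence
$$\|\Pr(H\mid\mathcal G)\|_2=\|\Pr(H\mid\mathcal G')\|_2\le\|\Pr(H\mid Y')\|_2.$$
But $\Pr(H\mid Y')$ is an orthogonal projection of $\Pr(H\mid\mathcal G)$, so the two are equal. Events such as $H$ determine the conditional law.

Identify the subsets of $\Gamma_A$ with the points of a compact subset of $[0,1]$. Let $F(\cdot\mid Y')$ be the conditional distribution function of $Y$ given $Y'$. By exchangeability, the same function $F$ serves for every $p$. Put
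$$\xi_{A,p}=(1-U_{A,p})\,F(Y-\mid Y')+U_{A,p}\,F(Y\mid Y'),$$
where $F(Y-\mid Y')$ is the left limit. This defines $g_A$. It is the usual randomized probability transform, so $\xi_{A,p}$ is uniform conditionally on $\mathcal G$ and the other variables $U$. Moreover, $Y$ is almost surely the $\xi_{A,p}$-quantile of $F(\cdot\mid Y')$. The latter fact gives $h_A$ by induction on $|A|$.

It remains to check independence. Let $(A',p')\ne(A,p)$ with $|A'|\le|A|$. Either some site of $A$ lies outside $A'$, or $A'=A$ and $p'$ differs from $p$ at some site. In both cases $s_{A',p'}$ involves only points with $i_A\ne p$, so it is $\mathcal G$-measurable. Thus $\xi_{A,p}$ is independent of the whole family of other labels with $|A'|\le|A|$. Ordering any finite set of labels by $|A|$ shows that they are mutually independent. ∎
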